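# Difference-in-Differences with Unrecorded Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for omitted event bias in Difference-in-Differences (DiD) require the dates of the confounding events. I show that the bias can be removed without them. The events may be unknown in number, correlated with the target event, simultaneous with it, and different in effect for every unit. Identification rests on the fact that a one-time event cannot happen twice. I assume that parallel trends and parallel treatment effects extend to cross-moments of outcome changes, and that the confounding effects settle, have stable signs, and have a precedent before treatment. With at most $K$ events in each group, the average treatment effect on the treated is then point identified if and only if there are at least $2K$ pre-treatment outcome changes. No proxy, instrument, or rank condition is needed, and the result covers confounding that leaves pre-trends exactly flat. I also derive the sharp identified set, a uniformly $\sqrt N$-consistent estimator, and uniformly valid confidence sets of the same order.

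---

Tsai (2024) finds that about two-thirds of a DiD estimate of the effect of minimum wages on teen employment disappears once the Medicaid expansion is accounted for. Pre-trends would have given little warning. The correction was possible because someone thought of Medicaid, and because its dates are public. Often neither is true. An event study of childbirth in earnings records may miss the move, the marriage, or the diagnosis that came with it. Can omitted event bias be removed when the events are also omitted from the data?

This paper shows that it can, and finds how long the panel must be. A unit that has already been through an event will not go through it again, so omitted events leave a mark on the joint moments of outcome changes at different dates. I turn this observation into one polynomial equation that exhausts the content of the model (Theorem 1).

The main result is an exact threshold (Theorem 2). Suppose the control and treated groups are exposed to at most $K_0$ and $K_1$ unrecorded events. With $K_0+K_1$ pre-treatment changes, the target effect is identified at every distribution in the model. With fewer, identification fails at almost every parameter value with that many events. From the threshold on, the effect is estimable at rate $N^{-1/2}$ uniformly, even where the confounding effects themselves are not identified (Theorem 6). Three separate extensions allow confounding effects that have mixed signs, interact with the target event, or never settle.

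The closest work treats confounding events as observed. Tsai (2024) adds a second event to the framework of Callaway and Sant'Anna (2021) and removes it with a second DiD, leaving aside units that receive both events at once. De Chaisemartin and D'Haultfœuille (2023) allow several observed treatments. I need no data on the events and allow simultaneous adoption. In exchange, I restrict more than the first moments of the trends.

Work on unobserved confounding in DiD uses a proxy (Freyaldenhoven, Hansen and Shapiro, 2019), bounds the bias (Rambachan and Roth, 2023; Wang et al., 2026), or models latent heterogeneity that is in place before treatment (Callaway and Karami, 2023; Ahn and Kasahara, 2026; Tang, 2026). Ishimaru (2026) allows an evolving latent state, with treatment independent of its later path given the baseline. Here, later events may arrive at a different rate among the treated, even when the two groups had identical outcome distributions before treatment.

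Several tools are borrowed. Cancelling a common shock with a ratio of transforms follows Bonhomme and Sauder (2011). Kivva, Salehkaleybar and Kiyavash (2023) and Lewbel, Schennach and Zhang (2024) use higher moments against a latent confounder in linear models. My cross-multiplication step adapts the uniqueness argument for Padé approximants (Baker and Graves-Morris, 1996), and the factor of two has an analogue in sparse recovery (Donoho and Elad, 2003).

## 1 Setup

There are $N$ units and $T$ periods. A unit receives the irreversible target treatment in period $G$, which is observed. It also experiences confounding events at a vector of dates $H$, which is not observed. Potential outcomes are $Y_s(g,h)$, where an argument of $0$ means that the corresponding events never occur. The observed outcome is $Y_s=Y_s(G,H)$.

Fix a cohort $g$ and a period $t\ge g$. The treated group ($D=1$) has $G=g$ and the control group ($D=0$) has $G>t$. Other units are dropped. The parameter of interest is
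$$\tau\equiv\mathbb E[A\mid D=1],\qquad A\equiv Y_t(g,H)-Y_t(0,H).$$
This is the average effect of the target event with the other events held at their actual dates. When effects are additive, it equals $ATT^1(g,t)$ in Tsai (2024).

**Assumption 1 (Random Sampling).** Units are i.i.d. and $0<P(D=1)<1$.

**Assumption 2 (No Anticipation).** $Y_s(G,H)=Y_s(0,H)$ for $s<G$.

Choose $n$ disjoint pre-treatment windows $(l_j,r_j]$, $j\in[n]\equiv\{1,\dots,n\}$, followed by the post-treatment window $(l_{n+1},r_{n+1}]=(g-1,t]$. Let $X_j=Y_{r_j}-Y_{l_j}$ be the observed change over window $j$. Let $U_j$ be the change in $Y(0,0)$, and $B_j$ the change in the confounding effect $Y(0,H)-Y(0,0)$. Then
$$X_j=U_j+B_j+DA\,\mathbf 1\{j=n+1\}.\tag{1}$$
For a set of windows $S$, write $X_S=\prod_{j\in S}X_j$ with $X_\emptyset=1$, and likewise for other vectors. All expectations in the assumptions are taken to exist.

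The first substantive assumption says that events happen once.

**Assumption 3 (One-Time Events).** For $d=0,1$ there is an integer $k_d\le K_d$ such that, in group $d$, at most $k_d$ of $B_1,\dots,B_{n+1}$ are nonzero almost surely. The bounds $K_0,K_1\le n$ are known, and $k_0,k_1$ are not.

This holds with consecutive first differences if group $d$ is exposed to $k_d$ irreversible events that shift the level of the outcome. If the effects take $L$ further periods to settle, it holds when the windows are $L$ periods apart. Events that arrive after window $n$ may have any dynamics. The dates and sizes of the effects may depend on each other and on $D$, and the confounding events may interact with one another. The two groups need not face the same events.

Next, the events must have been seen before.

**Assumption 4 (Precedent).** For each $d$, the numbers $\mathbb E[B_J\mid D=d]$ with $J\subseteq[n]$ and $|J|=k_d$ are nonzero and share one sign.

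Two conditions together are sufficient. Each event moves the outcome in one direction, which is unknown and may differ across events. And for any $k_d$ pre-treatment windows, a positive share of the group is hit in all of them. That share may be small, so almost all treated units may be confounded in period $g$ itself.

The last two assumptions strengthen the parallel trends and parallel treatment effects assumptions of Tsai (2024).

**Assumption 5 (Parallel Cross-Moments).** There are constants $\mu_S$ such that, for $d=0,1$ and all disjoint $S,J\subseteq[n+1]$,
$$\mathbb E[U_SB_J\mid D=d]=\mu_S\,\mathbb E[B_J\mid D=d].$$

The case $|S|=1$, $J=\emptyset$ is parallel trends for $Y(0,0)$. The assumption holds if $U$ is independent of $(D,B)$, whatever its distribution and serial dependence. It also holds if $Y_s(0,0)=\alpha+\lambda_s+\varepsilon_s$ with common time effects $\lambda_s$, the windows share no endpoints, and the errors are mean zero and serially independent given $(D,B)$. In that case heteroskedasticity is unrestricted.

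**Assumption 6 (Parallel Treatment Effects).** $\mathbb E[AX_S\mid D=1]=\tau\,\mathbb E[X_S\mid D=1]$ for all $S\subseteq[n]$.

The target effect may vary across cohorts, periods, and units, but it is uncorrelated with products of pre-treatment changes.

I call a law of $(D,U,B,A)$ that satisfies Assumptions 3–6 a *structure*. The identified set collects the values of $\tau$ across structures that generate the observed law of $(D,X)$ through (1). Everything below can be done within cells of discrete covariates, including the cohorts of recorded confounding events.

## 2 Identification

### 2.1 The Omitted Event Bias in Cross-Moments

The DiD estimand is
$$\mathbb E[X_{n+1}\mid D=1]-\mathbb E[X_{n+1}\mid D=0]=\tau+\underbrace{\mathbb E[B_{n+1}\mid D=1]-\mathbb E[B_{n+1}\mid D=0]}_{\text{omitted event bias}}.$$
To see why cross-moments reveal the bias, take $n=1$ and a single event that reaches only the treated group. Let $a_j=\mathbb E[B_j\mid D=1]$, so that the pre-trend is $a_1$ and the bias is $a_2$. No unit is hit twice, so $B_1B_2=0$ and
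$$\operatorname{Cov}(X_1,X_2\mid D=1)-\operatorname{Cov}(X_1,X_2\mid D=0)=-a_1a_2.$$
The bias is therefore minus the covariance gap divided by the pre-trend.

With several events in both groups, it helps to store all cross-moments in one polynomial. Let $\mathbb V$ be the set of polynomials $f=\sum_{S\subseteq[n+1]}f_Su^S$, where $u^S=\prod_{j\in S}u_j$, multiplied under the rule $u_j^2=0$. Write $v=u_{n+1}$ for the post-treatment variable. Let $\mathbb V_k$ be the polynomials of degree at most $k$, and let $\|f\|=\sum_S|f_S|$, so that $\|ff'\|\le\|f\|\|f'\|$. Any $f$ with $f_\emptyset=1$ has the inverse $\sum_{i=0}^{n+1}(1-f)^i$.

For a vector $x$, define
$$e(x)\equiv\prod_{j=1}^{n+1}(1+x_ju_j)=\sum_Sx_Su^S,\qquad\text{so that}\qquad e(x+y)=e(x)e(y).$$
The observed moments, their ratio, and the moments of the confounding effects are
$$M_d\equiv\mathbb E[e(X)\mid D=d],\qquad R\equiv M_1/M_0,\qquad\beta_d\equiv\mathbb E[e(B)\mid D=d].$$
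The coefficient of $v$ in $R$ is the DiD estimand, and the coefficients of $u_1,\dots,u_n$ are the pre-trends.

Let $\mathbb B_k$ be the set of $\beta\in\mathbb V_k$ with $\beta_\emptyset=1$ whose coefficients $\beta_J$, for $J\subseteq[n]$ and $|J|=k$, are nonzero and share one sign. Let $s(\beta)$ be the smallest absolute value among these coefficients. Assumptions 3 and 4 give $\beta_d\in\mathbb B_{k_d}$. Call $\theta=(\tau,\beta_0,\beta_1)$ *admissible* if $\beta_d\in\mathbb B_{k_d}$ for some $k_d\le K_d$, $d=0,1$.

Call the law of the data *nondegenerate* if, in each group, the products $X_S$ are square integrable and linearly independent. Linear independence holds whenever $X$ has a density.

**Theorem 1 (Sharp Identified Set).** *Every structure satisfies*
$$R=\rho(\theta)\equiv(1+\tau v)\,\frac{\beta_1}{\beta_0}.\tag{2}$$
*Conversely, if the law of the data is nondegenerate, every admissible solution of (2) comes from a structure that generates this law.*

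Proofs are in Appendix A. In (2) the untreated trends have cancelled. What remains is to separate the factor $1+\tau v$ from a ratio of two unknown polynomials.

The equation also shows why some precedent is needed. Suppose $\beta_{1,J}=0$ for all $J\subseteq[n]$ with $|J|=k_1$. Then $(1+\delta v)\beta_1$ has degree at most $k_1$ for every $\delta$. The construction behind Theorem 1 does not use Assumption 4, so every value of $\tau$ would fit nondegenerate data under the other assumptions. The same is true of $\beta_0$. In particular, an entirely new event that reaches all treated units in period $g$ cannot be told apart from the treatment.

### 2.2 Two Windows per Event

**Theorem 2 (Identification Threshold).** *The effect $\tau$ is point identified at every distribution in the model if and only if*
$$n\ge K_0+K_1.$$
*Moreover, if $n<K_0+K_1$:*

*(a) For Lebesgue-almost every $(\beta_0,\beta_1)\in\mathbb B_{K_0}\times\mathbb B_{K_1}$, every $\tau$, and every nondegenerate law satisfying (2), the identified set contains an open interval around $\tau$.*

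*(b) Identification fails even if $A$ is known to be constant, every $B_j$ is known to be $0$ or $1$, and $\mathbb E[U_S\mid D,B]$ is known to be constant for all $S$.*

With up to $K$ level-shifting events in each group, the requirement is $2K+1$ pre-treatment periods. The case $K=0$ is the usual DiD, and each event costs two more periods. The actual number of events need not be known.

Sufficiency follows from an inequality that will also drive estimation.

**Lemma 1 (Stability).** *Let $n\ge K_0+K_1$, and let $\theta,\theta'$ be admissible with $s(\beta_d),s(\beta_d')\ge c>0$ for $d=0,1$. Then*
$$|\tau-\tau'|\le\frac{1+\max(|\tau|,|\tau'|)}{c^2}\,\big\|(1+\tau v)\beta_1\beta_0'-(1+\tau'v)\beta_1'\beta_0\big\|.$$

If $\rho(\theta)=\rho(\theta')$, the right side is zero. For intuition, pair a treated unit from one explanation of the data with a control unit from the other. Some such pairs have used up all of their events on distinct pre-treatment windows. Nothing is left to confound them afterwards, and a single coefficient isolates them. These units play the role of the confounded-then-treated cohorts in Tsai (2024), although the researcher never learns who they are.

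Necessity depends on the rank of the linear map
$$\Phi_\beta:\mathbb V_{k_0}\times\mathbb V_{k_1}\to\mathbb V,\qquad\Phi_\beta(f_0,f_1)=\beta_0f_1-\beta_1f_0.$$
Its kernel always contains $(\beta_0,\beta_1)$. Call the pair *regular* if it spans the kernel.

**Lemma 2 (Generic Rank).** *Consider polynomials in $m$ variables with $u_j^2=0$, and let $k_0,k_1<m$. For almost every $(\beta_0,\beta_1)\in\mathbb V_{k_0}\times\mathbb V_{k_1}$ with constant terms one, $\Phi_\beta$ is onto if $m\le k_0+k_1$, and the pair is regular if $m>k_0+k_1$.*

Below the threshold, small changes in the confounding events can thus mimic any small change in $R$, including a change in $\tau$.

### 2.3 Mixed Signs, Interactions, and Unsettled Effects

I now relax Assumptions 4, 6, and 3, one at a time. First, under independence the sign restriction can be dropped. An event may then help some units and hurt others, and its mean effect may be zero.

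**Theorem 3 (Mixed Signs).** *Replace Assumptions 4–6 by the following conditions: $(U,B,A)$ has finite moments of all orders; $U$ is independent of $(D,B)$; $\mathbb E[A\mid X_1,\dots,X_n,D=1]=\tau$; and $P(B_J\ne0\mid D=d)>0$ for all $J\subseteq[n]$ with $|J|=k_d$. Then $\tau$ is point identified if $n\ge K_0+K_1$.*

Second, the target effect may depend on the confounding events. This covers the interactions that Tsai (2024) sets aside. One more window then identifies a local effect.

**Theorem 4 (Interactions).** *Replace Assumptions 5 and 6 by independence of $U$ from $(D,B,A)$, with finite moments of all orders. Let $k_0,k_1$ be known and $n\ge k_0+k_1+1$. Suppose the pair obtained from $(\beta_0,\beta_1)$ by setting $v=0$ is regular in $n$ variables, which holds almost everywhere by Lemma 2. Then*
$$\tau_J\equiv\frac{\mathbb E[AB_J\mid D=1]}{\mathbb E[B_J\mid D=1]}$$
*is point identified for every $J\subseteq[n]$ with $|J|=k_1$.*

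When each event moves the outcome in one direction, $\tau_J$ averages individual effects with nonnegative weights. The weight falls on treated units whose confounding events occurred in the windows $J$. No restriction is placed on how $A$ depends on $B$.

Third, the confounding effects may keep changing forever. A staggered design can then use additional control cohorts in place of additional windows, an idea that Callaway and Tsyawo (2023) use for factor models.

Let there be $K$ events, none before period 2. Take $n=1$ with the window $(1,2]$, and let $F\subseteq[K]$ be the unobserved set of events that occur in period 2. Put $q=2^K$, $x=(1,X_1,\dots,X_1^{q-1})^\top$, and $Z=X_2-DA$. Assume that $x$, $Z$, and $A$ are square integrable.

**Theorem 5 (Unsettled Effects).** *Replace Assumptions 3–6 by the following conditions.*

*(i) $m(F)\equiv\mathbb E[x\mid G,F]$, $\sigma(F)\equiv\operatorname{Cov}(x,Z\mid G,F)$, and $\lambda\equiv\mathbb E[Z\mid G,F=[K]]$ do not depend on $G$.*

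*(ii) The $q$ vectors $m(F)$ are linearly independent, $P(F=[K]\mid G=g)>0$, and $\operatorname{Cov}(x,A\mid G=g)=0$.*

*(iii) The matrix with one row $\big(\mathbb E[X_2x^\top\mid G=z],\,-\mathbb E[x^\top\mid G=z]\big)$ for each control cohort $z>t$ has rank $2q-1$.*

*Then, for any nonzero vector $(w,y)$ in the null space of this matrix,*
$$\tau=\frac{\mathbb E[X_2\,w^\top x-y^\top x\mid G=g]}{\mathbb E[w^\top x\mid G=g]}.$$

Condition (i) holds if effects are additive and unanticipated, and if $U$, $(G,H)$, and the potential effect paths of the $K$ events are mutually independent. Those paths may vary freely with the event's cohort and with time. For the single confounding event of Tsai (2024), the result uses only second moments and three control cohorts.

## 3 Aggregation, Estimation, and Inference

Return to Assumptions 1–6 with $n\ge K_0+K_1$. Effects for different $(g,t)$ can be aggregated with the weights of Callaway and Sant'Anna (2021), over the cohorts that have enough windows. A finite weighted sum inherits the rate below, so I consider one $(g,t)$.

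Fix constants $0<c<C$. Let $\Theta_k$, for $k=(k_0,k_1)$, be the compact set of $\theta$ with
$$\beta_d\in\mathbb B_{k_d},\qquad s(\beta_d)\ge c,\qquad\|\beta_d\|\le C,\qquad|\tau|\le C,$$
and let $\Theta$ be the union of these sets over $k_d\le K_d$. Let $\mathbb P$ be the class of structures with $\theta\in\Theta$ and $c\le P(D=1)\le1-c$ such that, in each group, $\mathbb E[X_S^4\mid D]\le C$ and the covariance matrix of $(X_S)_{S\neq\emptyset}$ has eigenvalues at least $c$. This class imposes no regularity on $(\beta_0,\beta_1)$.

Let $\hat M_d$ be the sample mean of $e(X)$ in group $d$, or $1$ if the group is empty. With $\hat R=\hat M_1/\hat M_0$, define
$$(\hat\tau,\hat\beta_0,\hat\beta_1)\in\arg\min_{\theta'\in\Theta}\big\|\hat R\beta_0'-(1+\tau'v)\beta_1'\big\|.\tag{3}$$
Given $k$, the two signs, and the scalar $\tau'$, this is a linear program.

For inference, let $p=P(D=1)$. The influence function of $\hat R$ is
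$$\psi=R\left[\frac Dp\Big(\frac{e(X)}{M_1}-1\Big)-\frac{1-D}{1-p}\Big(\frac{e(X)}{M_0}-1\Big)\right].$$
View a polynomial as the vector of its $2^{n+1}-1$ nonconstant coefficients. Let $\Sigma=\operatorname{Var}(\psi)$, let $\hat\Sigma$ be its plug-in estimate, and set
$$Q(\theta')=N\big(\hat R-\rho(\theta')\big)^\top\hat\Sigma^{-1}\big(\hat R-\rho(\theta')\big).$$
In the manner of Stock and Wright (2000), let $\mathcal C$ collect the $\tau'$ of all $\theta'\in\Theta$ for which $Q(\theta')$ is at most the $1-\alpha$ quantile of $\chi^2_{2^{n+1}-1}$.

**Theorem 6 (Uniform Estimation and Inference).**

*(a) For every structure in $\mathbb P$ and every sample, $|\hat\tau-\tau|\le2c^{-2}C^2(1+C)\,\|\hat R-\rho(\theta)\|$.*

*(b) $\sup_{\mathbb P}\mathbb E[(\hat\tau-\tau)^2]=O(1/N)$. If $c$ is small enough and $C$ large enough, no estimator has a smaller order of maximal risk.*

*(c) $\liminf_N\inf_{\mathbb P}P(\tau\in\mathcal C)\ge1-\alpha$, and the diameter of $\mathcal C$ is $O_P(N^{-1/2})$ uniformly over $\mathbb P$.*

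Part (a) uses only $\theta\in\Theta$, so it also measures sensitivity. If (2) fails by $\eta$ in norm, perhaps because effects have not quite settled, the error bound grows by a constant times $\eta$.

At regular points one can also select the number of events and attain efficiency. Let $\hat k$ minimize $k_0+k_1$ among the $k$ with $\min_{\Theta_k}Q\le\log N$, taking $\hat k=(K_0,K_1)$ if there is none. Let $\tilde\theta$ minimize $Q$ over $\Theta_{\hat k}$.

**Theorem 7 (Efficiency).** *Fix a structure in $\mathbb P$ with $\theta$ interior to $\Theta_k$ and $(\beta_0,\beta_1)$ regular, as holds for almost every $\theta\in\Theta_k$. Then $P(\hat k=k)\to1$, the Jacobian $\Gamma$ of $\rho$ at $\theta$ has full column rank, and*
$$\sqrt N(\tilde\theta-\theta)\to_d\mathcal N\big(0,(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}\big).$$
*This variance is the semiparametric efficiency bound for the model with $k$ known.*

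## 4 Illustration: Flat Pre-Trends

Consider one unrecorded event in each group, with $n=2$ and both pre-trends equal to zero. Then $a_j=\mathbb E[B_j\mid D]$ is the same in both groups for $j=1,2$, and $\beta_1=\beta_0+bv$, where $b$ is the omitted event bias. Equation (2) becomes
$$R=1+v\big[\tau+b\,(1-a_1u_1-a_2u_2+2a_1a_2u_1u_2)\big].$$
Since $(R-1)^2=0$, we have $R-1=\log M_1-\log M_0$. Its coefficients are therefore treated-minus-control gaps in joint cumulants. In particular, $R_3$ is the DiD estimand, $R_{13}$ and $R_{23}$ are gaps in covariances, and $R_{123}$ is the gap in the third central cross-moment. Hence
$$\tau=R_3-\frac{2R_{13}R_{23}}{R_{123}},$$
with no correction when $R_{123}=0$.

For a hypothetical example, let $\tau=-1$ and let the unrecorded event lower the outcome by $5$. Suppose it reaches 20% of each group in each pre-treatment window, and then 50% of the treated and 10% of the controls. The two groups can have identical pre-treatment outcome distributions, yet DiD gives $-3$. Adjusting for pre-treatment outcomes then also gives $-3$, as does any bound that scales with the pre-trends. The cross-moments are $R_{13}=R_{23}=-2$ and $R_{123}=-4$, so the formula returns $-3+2=-1$.

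This point is not regular, because $(v,v)$ lies in the kernel of $\Phi_\beta$. The post-treatment confounding effect in each group is unidentified, and only the difference between the groups is known. Theorems 2 and 6 still apply.

## 5 Discussion

Omitted event bias can be removed without observing the omitted events. Under the assumptions above, the exact price is one pre-treatment window for each event in each group, and the target effect is estimable at the usual rate.

The approach has limits. It needs events that vary across units within a group and have a precedent. It uses high-order moments, and $s(\beta_d)$ may be small when there are many events. It is therefore suited to large panels of people or firms, not to a panel of fifty states, and I have not studied its finite-sample performance. Finally, the threshold is proved necessary for the cross-moment model. Whether fewer windows suffice under the full independence of Theorem 3 remains open.

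## References

Ahn, Y., and H. Kasahara. 2026. "Event-Study Designs for Discrete Outcomes with Latent Transition Heterogeneity." arXiv:2603.07914.

Baker, G. A., and P. Graves-Morris. 1996. *Padé Approximants*. 2nd ed. Cambridge University Press.

Bonhomme, S., and U. Sauder. 2011. "Recovering Distributions in Difference-in-Differences Models: A Comparison of Selective and Comprehensive Schooling." *Review of Economics and Statistics* 93(2): 479–494.

Callaway, B., and S. Karami. 2023. "Treatment Effects in Interactive Fixed Effects Models with a Small Number of Time Periods." *Journal of Econometrics* 233(1): 184–208.

Callaway, B., and P. H. C. Sant'Anna. 2021. "Difference-in-Differences with Multiple Time Periods." *Journal of Econometrics* 225(2): 200–230.

Callaway, B., and E. S. Tsyawo. 2023. "Treatment Effects in Staggered Adoption Designs with Non-Parallel Trends." arXiv:2308.02899.

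Chamberlain, G. 1987. "Asymptotic Efficiency in Estimation with Conditional Moment Restrictions." *Journal of Econometrics* 34(3): 305–334.

de Chaisemartin, C., and X. D'Haultfœuille. 2023. "Two-Way Fixed Effects and Differences-in-Differences Estimators with Several Treatments." *Journal of Econometrics* 236(2): 105480.

Donoho, D. L., and M. Elad. 2003. "Optimally Sparse Representation in General (Nonorthogonal) Dictionaries via $\ell^1$ Minimization." *Proceedings of the National Academy of Sciences* 100(5): 2197–2202.

Freyaldenhoven, S., C. Hansen, and J. M. Shapiro. 2019. "Pre-Event Trends in the Panel Event-Study Design." *American Economic Review* 109(9): 3307–3338.

Ishimaru, S. 2026. "Estimating Treatment Effects in Panel Data Without Parallel Trends." arXiv:2601.08281.

Kivva, Y., S. Salehkaleybar, and N. Kiyavash. 2023. "A Cross-Moment Approach for Causal Effect Estimation." arXiv:2306.06263.

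Lewbel, A., S. M. Schennach, and L. Zhang. 2024. "Identification of a Triangular Two Equation System Without Instruments." *Journal of Business & Economic Statistics* 42(1): 14–25.

Newey, W. K., and D. McFadden. 1994. "Large Sample Estimation and Hypothesis Testing." In *Handbook of Econometrics*, Vol. 4, 2111–2245. Elsevier.

Rambachan, A., and J. Roth. 2023. "A More Credible Approach to Parallel Trends." *Review of Economic Studies* 90(5): 2555–2591.

Stock, J. H., and J. H. Wright. 2000. "GMM with Weak Identification." *Econometrica* 68(5): 1055–1096.

Tang, X. 2026. "Heterogeneous Dynamics and Treatment Effects in Staggered Designs without Parallel Trends." arXiv:2612.49313.

Tsai, L.-T. 2024. "Difference-in-Differences with Multiple Events." arXiv:2409.05184.

Wang, J., P. H. C. Sant'Anna, V. Chernozhukov, and C. Cinelli. 2026. "Omitted Variable Bias in Difference-in-Differences Designs." arXiv:2609.19386.

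## Appendix A: Proofs

### A.1 Proof of Theorem 1

By (1), $e(X)=e(U)e(B)(1+DAv)$. By Assumption 5, $\mathbb E[e(U)e(B)\mid D=d]=\mu\beta_d$, where $\mu=\sum_S\mu_Su^S$ and $\mu_\emptyset=1$. Hence $M_0=\mu\beta_0$.

Since $v^2=0$, we have $v\,e(U)e(B)=v\prod_{j\le n}(1+X_ju_j)$. Assumption 6 then gives $\mathbb E[Av\,e(U)e(B)\mid D=1]=\tau v\mu\beta_1$. Thus $M_1=(1+\tau v)\mu\beta_1$, and (2) follows.

The converse uses the following fact.

**Claim 1.** *For $f\in\mathbb V_k$ with $f_\emptyset=1$, there is a finitely valued random vector $B$ with at most $k$ nonzero entries such that $\mathbb E[e(B)]=f$ and $|B_I|\le2^{n+1}\|f\|$ for all $I$.*

Proof: If $k=0$, take $B=0$. Otherwise draw $J$ uniformly from the $\nu$ sets with $1\le|J|\le k$. Set $B_j=0$ outside $J$. Draw $(B_j)_{j\in J}$ uniformly from the sign vectors with product one, and multiply the first of these entries by $\nu f_J$.

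Given $J$, we have $B_J=\nu f_J$, and $B_I=0$ if $I\not\subseteq J$. If $\emptyset\ne I\subsetneq J$, the signs in $I$ are independent and symmetric, so $B_I$ has mean zero. Averaging over $J$ gives $\mathbb E[B_I]=f_I$. The bound holds because $\nu<2^{n+1}$ and $\|f\|\ge1$. ∎

Now let $\theta$ be an admissible solution of (2). Set $A=\tau$, $\mu=M_0/\beta_0$, and $Z_j=X_j-D\tau\mathbf 1\{j=n+1\}$. Work within group $d$. By (2), $\mathbb E[e(Z)]=M_d(1-d\tau v)=\mu\beta_d$. For disjoint $S,J$, put
$$\gamma_{S,J}=\sum_{I\subseteq S}\mu_{S\setminus I}\,\beta_{d,J\cup I}.$$

The products $Z_S$ are an invertible linear transformation of the $X_S$, so their Gram matrix is invertible. For each $J$ with $1\le|J|\le k_d$, there is therefore a linear combination $f_J(Z)$ of them with $\mathbb E[Z_Sf_J(Z)]=\gamma_{S,J}$ for all $S$ disjoint from $J$.

Given $Z$, draw $B$ from Claim 1 with $k=k_d$ and these coefficients. Each $B_I$ is square integrable, and
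$$\mathbb E[Z_SB_J]=\gamma_{S,J}\qquad\text{for all disjoint }S,J.$$
For $J=\emptyset$ this is $\mathbb E[e(Z)]=\mu\beta_d$, and for $|J|>k_d$ both sides vanish.

Finally, let $U=Z-B$. Then
$$\mathbb E[U_SB_J]=\sum_{I\subseteq S}(-1)^{|I|}\gamma_{S\setminus I,J\cup I}=\sum_{W\subseteq S}\mu_{S\setminus W}\,\beta_{d,J\cup W}\sum_{I\subseteq W}(-1)^{|I|}=\mu_S\,\beta_{d,J}.$$
Taking $S=\emptyset$ gives $\mathbb E[e(B)]=\beta_d$, so Assumptions 4 and 5 hold. Assumption 3 holds by construction, and Assumption 6 holds because $A$ is constant. The law of $(D,X)$ is unchanged. ∎

### A.2 Proof of Lemma 1

Let $\beta\in\mathbb B_k$, $\beta'\in\mathbb B_{k'}$, and $S\subseteq[n]$ with $|S|=k+k'$. The degree bounds give
$$(\beta\beta')_S=\sum_{J\subseteq S,\ |J|=k}\beta_J\,\beta'_{S\setminus J}.$$
All terms have the same sign, so
$$|(\beta\beta')_S|\ge s(\beta)s(\beta')>0.\tag{4}$$

Let $k_d$ and $k_d'$ be the degrees of $\beta_d$ and $\beta_d'$. By symmetry, assume $k_1+k_0'\ge k_1'+k_0$. Since $k_1+k_0'\le K_1+K_0\le n$, there is an $S\subseteq[n]$ with $|S|=k_1+k_0'$. Let $\Delta$ be the polynomial inside the norm in the lemma. Then
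$$(1-\tau'v)\Delta=(\tau-\tau')\,v\beta_1\beta_0'+(\beta_1\beta_0'-\beta_1'\beta_0).$$
The last bracket has degree at most $|S|$, so it contains no term $u^Sv$. The coefficient of $u^Sv$ on the right is therefore $(\tau-\tau')(\beta_1\beta_0')_S$, which by (4) is at least $c^2|\tau-\tau'|$ in absolute value. On the left it is at most $(1+|\tau'|)\|\Delta\|$ in absolute value. ∎

### A.3 Proof of Lemma 2

Each conclusion says that some minor of $\Phi_\beta$ is nonzero. Minors are polynomials in the coefficients of $(\beta_0,\beta_1)$, so one example suffices in each case.

For $f\in\mathbb V$, let $f[S]=\sum_{J\subseteq S}f_J$. This is the value of the ordinary multilinear polynomial $f$ at the indicator vector of $S$. With $\zeta=\prod_{j\le m}(1+u_j)$, we have $(\zeta f)_S=f[S]$. Also, any polynomial of degree $k\le m$ in $|S|$ equals $f[S]$ for a unique $f$, and this $f$ has degree exactly $k$. To see this, expand the polynomial in the binomial coefficients $\binom{|S|}{i}$, which correspond to $\sum_{|J|=i}u^J$.

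The next claim is a standard interpolation fact from the theory of Reed–Muller codes.

**Claim 2.** *The map $f\mapsto(f[S])_{|S|>k_1}$ on $\mathbb V_{k_0}$ is onto if $m\le k_0+k_1+1$, and bijective if $m=k_0+k_1+1$.*

Proof: The polynomials $\prod_{j\in J}(1-u_j)$ with $|J|\le k_0$ form a basis of $\mathbb V_{k_0}$, and their value at $S$ is $\mathbf 1\{J\subseteq S^c\}$. The condition $|S|>k_1$ means $|S^c|\le m-k_1-1$, and $m-k_1-1\le k_0$. On sets $J$ and $S^c$ of size at most $m-k_1-1$, ordered by size, the matrix $\mathbf 1\{J\subseteq S^c\}$ is triangular with unit diagonal. When $m-k_1-1=k_0$, these $J$ index the whole basis. ∎

*Case $m\le k_0+k_1$.* Define
$$\beta_0[S]=\prod_{i=k_1+1}^{m}\Big(1-\frac{|S|}{i}\Big),\qquad\beta_1=\zeta\beta_0.$$
Both constant terms are one. The degree of $\beta_0$ is $m-k_1\le k_0$, and $\beta_{1,S}=\beta_0[S]=0$ for $|S|>k_1$. Here $\Phi_\beta(f_0,f_1)=\beta_0(f_1-\zeta f_0)$. By Claim 2, $f_0$ can set the coefficients of $f_1-\zeta f_0$ of degree above $k_1$ freely, and $f_1$ can then set the rest. Since $\beta_0$ is invertible, $\Phi_\beta$ is onto.

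*Case $m=k_0+k_1+1$.* Define
$$\beta_0[S]=\prod_{i=k_1+1}^{m-1}\Big(1-\frac{|S|}{i}\Big),\qquad\xi=\zeta-\kappa u^{[m]},\qquad\beta_1=\xi\beta_0,$$
where $\kappa$ is the value of $\beta_0[S]$ at $S=[m]$. For every $f$,
$$(\xi f)_S=f[S]-\kappa f_\emptyset\mathbf 1\{S=[m]\}.$$
Hence $\beta_1\in\mathbb V_{k_1}$. The degree of $\beta_0$ is exactly $k_0$, and both constant terms are one.

Suppose $\Phi_\beta(f_0,f_1)=0$, so that $f_1=\xi f_0$. After subtracting a multiple of $(\beta_0,\beta_1)$, we may assume $f_{0,\emptyset}=0$. Then $f_0[S]=f_{1,S}=0$ for all $|S|>k_1$. Claim 2 gives $f_0=0$, and hence $f_1=0$. The pair is regular.

*Case $m>k_0+k_1+1$.* Use the previous example in the first $k_0+k_1+1$ variables. Write a kernel element as $f_d=\sum_Wf_d^Wu^W$, where $W$ ranges over subsets of the remaining variables. Each $(f_0^W,f_1^W)$ lies in the kernel from the previous case, so it is a multiple of $(\beta_0,\beta_1)$. For $W\ne\emptyset$, $f_0^W$ has no term of degree $k_0$, so the multiple is zero. The pair is regular. ∎

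### A.4 Proof of Theorem 2

Let $n\ge K_0+K_1$. Two structures with the same observed law have $\rho(\theta)=\rho(\theta')$ by Theorem 1. Lemma 1 then gives $\tau=\tau'$.

Now let $n<K_0+K_1$. By Lemma 2 with $m=n+1$ and $k_d=K_d$, $\Phi_\beta$ is onto for almost every $(\beta_0,\beta_1)$. Fix such a pair.

Consider the map $(\beta_0,\beta_1)\mapsto\beta_1/\beta_0$ between polynomials with constant term one. Its derivative is $\beta_0^{-2}\Phi_\beta$, restricted to pairs with zero constant terms. This derivative is onto the polynomials with zero constant term. Indeed, if $\Phi_\beta(f_0,f_1)$ has zero constant term, then $f_{0,\emptyset}=f_{1,\emptyset}$. Subtracting $f_{0,\emptyset}(\beta_0,\beta_1)$ removes both constants without changing the image.

By the implicit function theorem, for every small $\delta$ there is a pair $(\beta_0',\beta_1')$ with $\beta_1'/\beta_0'=(1+\delta v)\beta_1/\beta_0$, and this pair tends to $(\beta_0,\beta_1)$ as $\delta\to0$. With $\tau'=\tau-\delta$,
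$$(1+\tau v)\beta_1\beta_0'=(1+\tau'v)\beta_1'\beta_0.\tag{5}$$

(a) The set $\mathbb B_k$ is open among polynomials in $\mathbb V_k$ with constant term one. So $\theta'$ is an admissible solution of (2) for all small $\delta$, and Theorem 1 puts $\tau'$ in the identified set.

(b) Let $\mathbb S_k$ be the set of means $\mathbb E[e(B)]$, where $B$ ranges over random vectors whose support is exactly the binary vectors with at most $k$ ones. The polynomials $e(b)$ for those vectors $b$ form a basis of $\mathbb V_k$. Hence $\mathbb S_k$ is a nonempty open subset of $\mathbb B_k$. We can therefore obtain (5) with $\tau\neq\tau'$ and $\beta_d,\beta_d'\in\mathbb S_{K_d}$. For $d=0,1$, put
$$M_d=(1+d\tau v)\beta_d\beta_0'=(1+d\tau'v)\beta_d'\beta_0.$$

Given $D=d$, draw independent binary vectors $B$ and $B'$ with moments $\beta_d$ and $\beta_d'$. Then use Claim 1 with $k=n+1$ to draw $X$ such that
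$$\mathbb E[e(X)\mid D=d,B,B']=(1+d\tau v)\beta_0'\,e(B)+(1+d\tau'v)\beta_0\,e(B')-M_d.$$
This is possible because the right side has constant term one.

Averaging over $B'$ gives $\mathbb E[e(X)\mid D=d,B]=(1+d\tau v)\beta_0'e(B)$. Define $U$ by (1) with $A=\tau$. Then $\mathbb E[e(U)\mid D,B]=\beta_0'$, which is constant. In the same way, $U'$ defined from $B'$ and $A'=\tau'$ has $\mathbb E[e(U')\mid D,B']=\beta_0$. These are two structures of the stated kind with the same $(D,X)$ and different effects. This also proves the "only if" statement. ∎

### A.5 Proof of Theorem 3

Replace the multiplication rule by $u_j^3=0$ for $j\le n$ and $v^2=0$. Let $e(x)=\exp(\sum_jx_ju_j)$, which is a finite sum and satisfies $e(x+y)=e(x)e(y)$. Under the stated conditions, the first part of A.1 applies with $\mu=\mathbb E[e(U)]$, since $v\,e(U)e(B)$ is again a function of $X_1,\dots,X_n$. So (2) holds. Two structures with the same observed law therefore satisfy
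$$(\tau-\tau')\,v\beta_1\beta_0'=\beta_1'\beta_0-\beta_1\beta_0'.$$

By Assumption 3, each monomial of $\beta_d$ involves at most $k_d$ distinct variables, and likewise for $\beta_d'$. Assume by symmetry that $k_1+k_0'\ge k_1'+k_0$, and take $S\subseteq[n]$ with $|S|=k_1+k_0'$. The monomial $v\prod_{j\in S}u_j^2$ involves $|S|+1$ variables, so its coefficient on the right is zero. On the left, the two factors must split $S$ into disjoint parts, so its coefficient is
$$(\tau-\tau')\,2^{-|S|}\sum_{J\subseteq S,\ |J|=k_1}\mathbb E[B_J^2\mid D=1]\;\mathbb E[(B'_{S\setminus J})^2\mid D=0].$$
The sum is positive, so $\tau=\tau'$. ∎

### A.6 Proof of Theorem 4

Write $\beta_d=P_d+vO_d$ and $R=R^0+vR^1$, where $P_d,O_d,R^0,R^1$ do not involve $v$. The degree of $P_d$ is exactly $k_d$, and $O_d$ has no term of degree $k_d$ or more. Let
$$W=\mathbb E\Big[A\prod_{j\le n}(1+B_ju_j)\,\Big|\,D=1\Big]\in\mathbb V_{k_1}.$$
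Independence gives $M_0=\mu\beta_0$ and $M_1=\mu(\beta_1+vW)$. Hence
$$R^0P_0=P_1,\qquad R^1P_0+R^0O_0=O_1+W.$$

Take a second structure with the same $R$, marked by primes. The first equation gives $P_0P_1'-P_1P_0'=0$. By regularity and the unit constant terms, $P_d'=P_d$.

The second equation then shows that $f_0=O_0-O_0'$ and $f_1=O_1+W-O_1'-W'$ satisfy $R^0f_0=f_1$. So $(f_0,f_1)$ is a multiple of $(P_0,P_1)$. Since $f_0$ has no term of degree $k_0$, the multiple is zero. The terms of degree $k_1$ in $f_1=0$ give $W_J=W_J'$. Thus $\tau_J=W_J/P_{1,J}$ is the same in both structures. ∎

### A.7 Proof of Theorem 5

By (ii), there are vectors $w$ and $y$ such that, for all $F$,
$$w^\top m(F)=\mathbf 1\{F=[K]\},\qquad y^\top m(F)=w^\top\sigma(F)+\lambda\mathbf 1\{F=[K]\}.$$
By (i),
$$\mathbb E[Z\,w^\top x\mid G,F]=w^\top\sigma(F)+w^\top m(F)\,\mathbb E[Z\mid G,F]=y^\top m(F).$$
Hence $\mathbb E[Z\,w^\top x-y^\top x\mid G]=0$ in every cohort.

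In control cohorts $Z=X_2$, so $(w,y)$ is a nonzero null vector. By (iii), it spans the null space. In cohort $g$ we have $X_2=Z+A$, so
$$\mathbb E[X_2\,w^\top x-y^\top x\mid G=g]=\tau\,\mathbb E[w^\top x\mid G=g].$$
Finally, $\mathbb E[w^\top x\mid G=g]=P(F=[K]\mid G=g)>0$, and the ratio does not change when $(w,y)$ is rescaled. ∎

### A.8 Proof of Theorem 6

(a) Let $\delta=\|\hat R-\rho(\theta)\|$. At the true $\theta$, the objective in (3) is $\|(\hat R-\rho(\theta))\beta_0\|\le C\delta$. It is no larger at the minimizer, so
$$\|\rho(\theta)\hat\beta_0-(1+\hat\tau v)\hat\beta_1\|\le2C\delta.$$
Multiplying by $\beta_0$ gives $\|(1+\tau v)\beta_1\hat\beta_0-(1+\hat\tau v)\hat\beta_1\beta_0\|\le2C^2\delta$. Lemma 1 gives the bound.

(b) The ratio $M_1/M_0$ is a polynomial in the nonconstant coefficients of $M_0$ and $M_1$. It is therefore Lipschitz on bounded sets, and the $M_d$ are bounded over $\mathbb P$. Let $\epsilon=\|\hat M_0-M_0\|+\|\hat M_1-M_1\|$. Use (a) when $\epsilon\le1$, and $|\hat\tau-\tau|\le2C$ otherwise. This gives $|\hat\tau-\tau|\le C'\epsilon$, where $C'$ depends only on $(n,c,C)$.

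Given the group size $N_d$, the mean of $\|\hat M_d-M_d\|^2$ is at most a constant times $1/(N_d+1)$. Since $N_d$ is binomial, $\mathbb E[1/(N_d+1)]\le1/(cN)$. The upper bound follows.

For the lower bound, take $B=0$, $U\sim\mathcal N(0,I)$ independent of $D$, $P(D=1)=1/2$, and $A$ equal to either $0$ or $N^{-1/2}$. Both structures are in $\mathbb P$ for small $c$ and large $C$. The Kullback–Leibler divergence between the two samples is $1/4$. Le Cam's two-point argument then bounds the maximal risk below by a positive constant times $1/N$.

(c) The two terms of $\psi$ are uncorrelated, and the first is $(D/p)(e(X)-M_1)/M_0$. Multiplication by $1/M_0$ is an invertible linear map on polynomials with zero constant term, and its inverse is uniformly bounded. So the eigenvalues of $\Sigma$ are bounded away from zero over $\mathbb P$. The moment bounds keep them bounded above.

Take any sequence of structures in $\mathbb P$. Fourth moments are bounded, so Lyapunov's central limit theorem and a Taylor expansion of the polynomial $M_1/M_0$ give $\sqrt N\,\Sigma^{-1/2}(\hat R-R)\to_d\mathcal N(0,I)$. Chebyshev's inequality gives $\hat\Sigma-\Sigma\to_P0$. Hence $Q(\theta)\to_d\chi^2_{2^{n+1}-1}$ along every such sequence, which proves uniform coverage.

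Along the same sequence, the supremum of $\|\rho(\theta')-\rho(\theta)\|$ over accepted $\theta'$ is $O_P(N^{-1/2})$. By Lemma 1,
$$|\tau'-\tau|\le c^{-2}C^2(1+C)\,\|\rho(\theta')-\rho(\theta)\|,$$
which bounds the diameter. ∎

### A.9 Proof of Theorem 7

Almost every pair is regular by Lemma 2, since $n+1>k_0+k_1$.

*Selection and uniqueness.* Suppose $\theta'\in\Theta_{k'}$ has $\rho(\theta')=\rho(\theta)$ and $k_0'+k_1'\le k_0+k_1$. Lemma 1 gives $\tau'=\tau$, so $\beta_1\beta_0'=\beta_1'\beta_0$. By (4), these products have degrees exactly $k_1+k_0'$ and $k_1'+k_0$. Hence $k_0'-k_0=k_1'-k_1\le0$. So $(\beta_0',\beta_1')$ is in the kernel of $\Phi_\beta$, and regularity gives $\theta'=\theta$ and $k'=k$.

By compactness, $\min_{\Theta_{k'}}Q$ then grows at rate $N$ for every $k'\ne k$ with $k_0'+k_1'\le k_0+k_1$. Since $Q(\theta)=O_P(1)$, we get $P(\hat k=k)\to1$. Uniqueness on the compact set $\Theta_k$ gives $\tilde\theta\to_P\theta$.

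*Rank.* In a direction $(\dot\tau,f_0,f_1)$, where $f_d\in\mathbb V_{k_d}$ has zero constant term, the derivative of $\rho$ is
$$(1+\tau v)\,\beta_0^{-2}\big[\dot\tau\,v\beta_0\beta_1+\Phi_\beta(f_0,f_1)\big].$$
Suppose it vanishes. Take $S\subseteq[n]$ with $|S|=k_0+k_1$. The coefficient of $u^Sv$ in the bracket is $\dot\tau(\beta_0\beta_1)_S$, so $\dot\tau=0$ by (4). Regularity then gives $f_0=f_1=0$.

*Limit law.* The estimator $\tilde\theta$ is a consistent minimum distance estimator of an interior parameter, the Jacobian has full column rank, and $\hat R$ is asymptotically normal. Theorem 3.2 of Newey and McFadden (1994), with weight matrix $\Sigma^{-1}$, gives the stated limit.

*Efficiency.* By Theorem 1, a nondegenerate law belongs to the model exactly when, for some $\mu$ with constant term one and some admissible $\theta$,
$$\mathbb E\big[(1-D)\{e(X)-\mu\beta_0\}\big]=0,\qquad\mathbb E\big[D\{e(X)-(1+\tau v)\mu\beta_1\}\big]=0.$$
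For a model defined by finitely many smooth moment conditions, with nonsingular variance and a Jacobian of full column rank, the efficiency bound is the optimal GMM variance (Chamberlain, 1987). Here that is the variance of optimal minimum distance based on $(\hat M_0,\hat M_1)$.

The map $(M_0,M_1)\mapsto(M_0,R)$ is smooth with a smooth inverse, and $M_0$ is unrestricted because $\mu$ is free. Concentrating out $M_0$ leaves optimal minimum distance based on $\hat R$, whose variance is $(\Gamma^\top\Sigma^{-1}\Gamma)^{-1}$. ∎
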